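# How Much Can More Samples Hurt in Stochastic Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N=N(\epsilon,\delta)$ be the first sample size at which the sample optimizer of a stochastic program is $\epsilon$-optimal with probability $1-\delta$. Larger samples can fail again, and we determine how badly. For uniformly Lipschitz costs on a compact subset of $\mathbb R^d$, passing from $n$ to $m\ge 2n$ samples raises the expected cost of the sample optimizer by at most $O(d\log^2 m/\sqrt{nm})$. Hence, for fixed $d$ and $\delta$, every sample size beyond $2N+\tilde O(\epsilon^{-2}/N)$ is adequate for $(2\epsilon,2\delta)$. Under quadratic growth $\epsilon^{-2}$ becomes $\epsilon^{-1}$, with an extra factor $O(\log\log\epsilon^{-1})$ in $\delta$ if the costs are not convex. Convex quadratic examples show that these two sample size bounds are sharp up to logarithms. We also characterize, up to factors $n^{o(1)}$, all the error curves of such programs that are Lipschitz on a log-log plot. Each is realized by an infinitely differentiable program in one variable.

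## 1 Introduction

Consider a stochastic program and its sample average problem,
$$\min_{x\in K} f(x):=\mathbb E F(x,\omega),\qquad \min_{x\in K} f_n(x):=\frac1n\sum_{i=1}^nF(x,\omega^i),\tag{1}$$
where $K$ is compact, $F(\cdot,\omega)$ is continuous, and the $\omega^i$ are i.i.d. Let $x^*$ be a minimizer of $f$ and $z^*:=f(x^*)$. Let $x_n$ be any measurable minimizer of $f_n$. Write
$$R_n:=f(x_n)-z^*,\qquad P_n(\epsilon):=\Pr[R_n\ge\epsilon].$$
We call $n$ *adequate* for $(\epsilon,\delta)$ if $P_n(\epsilon)\le\delta$. A *Lipschitz program* is one where $K\subset\mathbb R^d$ and all the functions $F(\cdot,\omega)$ share a Lipschitz constant $L$.

Armbruster (2007) measures complexity by the first adequate sample size. A user who draws more samples than that needs a second quantity:
$$N(\epsilon,\delta):=\min\{n:P_n(\epsilon)\le\delta\},\qquad \bar N(\epsilon,\delta):=\min\{n:P_m(\epsilon)\le\delta\text{ for all }m\ge n\}.\tag{2}$$
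That paper proves bounds of order $\epsilon^{-2}$ for smooth programs, and of order $\epsilon^{-1}$ under quadratic growth. Its proofs cover all large $n$, so these bounds also hold for $\bar N$. It closes by proposing a search for further classes of programs with small $N$.

We ask how far $N$ can be improved before it stops describing the number of samples that a program needs. Let $B$ stand for either worst-case bound, $\epsilon^{-2}$ or $\epsilon^{-1}$. Up to logarithms and the slack in $\epsilon$ and $\delta$ specified in corollary 5, the answer is
$$\bar N\lesssim N+B/N,\tag{3}$$
and this is attained. So $N$ determines the order of $\bar N$ as long as $N\gtrsim\sqrt B$. Below $\sqrt B$, a smaller $N$ gives a weaker guarantee.

The quantity that we control is the *relapse* from $n$ to $m$ samples,
$$\Gamma(n,m):=\int_0^\infty\big(P_m(\epsilon)-P_n(\epsilon)\big)_+\,d\epsilon .\tag{4}$$
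It vanishes exactly when $R_m$ is stochastically no larger than $R_n$. Since $P_n$ and $P_m$ are nonincreasing, for all $\epsilon,\eta>0$,
$$\mathbb ER_m\le\mathbb ER_n+\Gamma(n,m),\qquad P_m(\epsilon+\eta)\le P_n(\epsilon)+\Gamma(n,m)/\eta.\tag{5}$$

**Motivating Example** Call $\xi$ a *$q$-sparse sign* if it equals $1$ and $-1$ with probability $q/2$ each, and is otherwise $0$. Take Armbruster's example $F(x,\omega)=x^2-2x\omega$ on $K=[-1,1]$, but let $\omega$ be a $q$-sparse sign. Then $x_n$ is the sample mean and $R_n=x_n^2$.

For $n\le\delta/q$, with probability at least $1-\delta$ the sample contains only zeros, and $x_n$ is exactly optimal. For $m\gg1/q$, the error $R_m$ is of order $q/m$. So samples of size $m\ll q/\epsilon$ fail, although smaller ones succeeded. The two thresholds, $\delta/q$ and $q/\epsilon$, have a product of order $\epsilon^{-1}$ whatever $q$ is. This is the pattern in (3).

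If $q\le\delta$, then $N(\epsilon,\delta)=1$ for every $\epsilon$. In that case the asymptotic formula (11) of Armbruster (2007) describes $\bar N$ and not $N$.

The following fact about sparse signs is used in all our examples.

**Lemma 1.** *Let $S$ be a sum of $j$ independent $q$-sparse signs. The distribution function of $S/\sqrt{jq}$ is uniformly within $(jq)^{-1/2}$ of the standard normal one. If $jq\ge4/\theta^2$, then $\Pr[|S|<\theta\sqrt{jq}]\le2\theta$.*

*Proof.* The first claim is the Berry–Esseen theorem, whose constant is less than $1$, with $\mathbb E\xi^2=\mathbb E|\xi|^3=q$. It bounds the probability in the second claim by $2\theta/\sqrt{2\pi}+2/\sqrt{jq}\le2\theta$. □

**Paper Overview** Section 2 characterizes the error curves of Lipschitz programs. Section 3 bounds the relapse and derives (3). Section 4 gives the matching quadratic examples, and section 5 says what is left open. The two longer proofs are in the appendix.

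## 2 Asymptotics

Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ denotes absolute constants that may change from line to line.

The expected optimal value $\mathbb E\min f_n$ is monotone in $n$ (Mak et al., 1999). The quality of the optimizer is not. Loog et al. (2019) show this for standard losses in learning, and Besbes and Mouchtaki (2023) show it for the newsvendor problem. Mhammedi (2021) and Bousquet et al. (2022) obtain monotonicity by changing the algorithm. We leave the algorithm unchanged and ask which curves $n\mapsto R_n$ it can produce.

The starting point is the comparison lemma from the theory of penalty methods (Fiacco and McCormick, 1968).

**Lemma 2.** *If $y_0$ minimizes $g$, and $y_1$ minimizes $g+\varphi(f)$ over the same set with $\varphi$ strictly increasing, then $f(y_1)\le f(y_0)$.*

*Proof.* We have $g(y_1)+\varphi(f(y_1))\le g(y_0)+\varphi(f(y_0))\le g(y_1)+\varphi(f(y_0))$. □

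Suppose that $f_n$ were exactly $f+G/\sqrt n$ for a Gaussian process $G$. Then $x_n$ would minimize $G+\sqrt n f$, and by lemma 2 more samples would never hurt. A relapse therefore reflects a failure of the Gaussian approximation, and this limits its size. The next theorem shows that the resulting limit and the usual $n^{-1/2}$ bound are the only constraints.

We say that a program *has error curve* $\rho$ if
$$\frac{\log R_n+\rho(\log n)}{\log n}\to0\quad\text{in probability.}$$
For example, $R_n\approx 1/n$ corresponds to $\rho(t)=t$.

**Theorem 3.** *Let $\rho:[0,\infty)\to\mathbb R$ be Lipschitz. The following are equivalent.*

*(i) Some Lipschitz program has error curve $\rho$.*

*(ii) Some program on an interval has error curve $\rho$ for every choice of sample minimizers, has a unique and interior true minimizer, and has costs $F(\cdot,\omega)\in C^\infty$ with each derivative bounded uniformly in $(x,\omega)$.*

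*(iii) As $t\to\infty$, uniformly in $s\in[0,t]$,*
$$\rho(t)\ge\frac t2-o(t)\qquad\text{and}\qquad\rho(t)\ge\min\Big\{\rho(s),\frac{s+t}2\Big\}-o(t).\tag{6}$$

The rate $1/n$ is the dividing line. Every Lipschitz $\rho$ with $\rho(t)\ge t$ satisfies (6), so below $1/n$ the error can rise and fall in any such pattern. If $\rho(s)\le s$, then (6) gives $\rho(t)\ge\rho(s)-o(t)$ for all $t\ge s$. So an accuracy no finer than $1/n$, once reached with $n$ samples, is kept at all $m\ge n$ up to a factor $m^{o(1)}$.

## 3 Bounds

Uniform convergence (see Shapiro and Nemirovski, 2005) gives $\Gamma(n,m)\le\mathbb ER_m=\tilde O(\sqrt{d/m})$ for Lipschitz programs. This bound makes no use of $n$, and it is the only general one that we know of in the literature. The following theorem improves it by a factor of about $\sqrt{n/d}$. It assumes no convexity, smoothness or growth condition.

**Theorem 4.** *Let $n<m$ and $|F|\le C_0$. Suppose $K_0\subseteq K$ has at most $k$ points, where $k\ge2$, and that every $x\in K$ has some $y\in K_0$ with $\sup_\omega|F(x,\omega)-F(y,\omega)|\le C_0/m$. Then*
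$$\Gamma(n,m)\le\frac{C\,C_0\log k\,\log(2m)}{\sqrt n\,(\sqrt m-\sqrt n)}.\tag{7}$$

For finite $K$ we may take $K_0=K$. For a Lipschitz program with $K$ inside the ball of radius $r$ about $x^*$, subtract $F(x^*,\omega)$ from the costs. This changes no minimizer and allows $C_0=Lr$. A maximal $(r/m)$-separated subset of $K$ has at most $(3m)^d$ points. Hence
$$\Gamma(n,m)\le\frac{C\,Lr\,d\log^2(3m)}{\sqrt{nm}}\qquad(m\ge2n).\tag{8}$$

**Corollary 5.** *For a Lipschitz program, define $B$ and $M$ in either of the following ways.*

*(a) If $K$ has diameter $D$, let $B:=(LD/\epsilon)^2$ and $M:=1$.*

*(b) If $f(x)\ge z^*+c\|x-x^*\|^2$ on $K$, let $B:=L^2/(c\epsilon)$, and let $M$ be the least positive integer with $2^{2^M}>B$. If in addition $K$ and all the $F(\cdot,\omega)$ are convex, one may take $M:=1$.*

*Then for all $m\ge2n$,*
$$P_m(2\epsilon)\le M\Big[P_n(\epsilon)+Cd\log^2(3m)\sqrt{B/(nm)}\Big].\tag{9}$$
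*Consequently, with $N:=N(\epsilon,\delta)$ and a constant $C_{d,\delta}$ depending only on $d$ and $\delta$,*
$$\bar N(2\epsilon,2M\delta)\le2N+C_{d,\delta}\,\frac{B\log^4(2+B)}{N}.\tag{10}$$

*Proof.* In case (a), (9) follows from (5) and (8).

In case (b), let $a_i:=2^{2^i}$, so that $a_0=2$ and $a_{i+1}=a_i^2$. The growth and Lipschitz conditions give $f-z^*\le L^2/c<a_M\epsilon$. For $0\le i<M$, restrict the program to
$$K_i:=\{x\in K:f(x)-z^*\le a_{i+1}\epsilon\}.$$
Choose the restricted sample minimizer to be $x_j$ whenever $x_j\in K_i$, and let $P^{(i)}_j$ be the restricted failure probabilities. Then
$$P^{(i)}_n(\epsilon)\le P_n(\epsilon),\qquad \Pr[a_i\epsilon\le R_m<a_{i+1}\epsilon]\le P^{(i)}_m(a_i\epsilon).$$
The set $K_i$ lies within distance $r=a_i\sqrt{\epsilon/c}$ of $x^*$. Apply (8) to it, and then (5) with $\eta=(a_i-1)\epsilon\ge a_i\epsilon/2$. Since $Lr/\eta\le2\sqrt B$, the probability $P^{(i)}_m(a_i\epsilon)$ is at most the bracket in (9). Summing over $i$ proves (9).

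In the convex case, restrict only to $K':=\{f-z^*\le2\epsilon\}$. Suppose $x_m\notin K'$. The segment from a restricted sample minimizer to $x_m$ contains a point with $f-z^*=2\epsilon$. By convexity that point is also a restricted sample minimizer, and we select it. The restricted program then fails at level $2\epsilon$ whenever the original one does, so a single application of (5) and (8) suffices.

Finally, take $n=N$ in (9). The bracket is at most $2\delta$ once $m\ge2N$ and $m/\log^4(3m)\ge(Cd/\delta)^2B/N$. This gives (10). □

## 4 Quadratic Examples

Both examples use
$$F(x,\omega)=c\|x\|^2-\omega\cdot x,\qquad K=[-1,1]^d,\qquad\mathbb E\omega=0.\tag{11}$$
Here $f(x)=c\|x\|^2$ is exactly quadratic with an interior minimum. If $\bar\omega$ is the sample mean, the sample minimizer is $\bar\omega/(2c)$ with each coordinate clipped to $[-1,1]$. Fix $\delta\in(0,1/2)$ and let $\theta:=\delta/4$.

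The first example matches theorem 4, including its dependence on the dimension.

**Theorem 6.** *Let $d\le n\le\theta^3m/4$ and $\epsilon:=\theta^{3/2}d/(8\sqrt{nm})$. There is a program (11) with $|F|\le2$ such that $P_n(\epsilon)\le\delta$ and $P_m(2\epsilon)\ge1-\delta$. In particular, $\Gamma(n,m)\ge(1-2\delta)\epsilon$.*

*Proof.* Let $q:=\theta/n$ and $c:=(\theta/2)\sqrt{q/m}$, so that $cd=4\epsilon\le1$. Let $\omega$ equal each of the $2d$ vectors $\pm e_i$ with probability $q/2$, and otherwise be $0$. This is possible because $dq\le1$. Each coordinate of $\omega$ is a $q$-sparse sign.

A coordinate of $x_n$ is nonzero with probability at most $nq=\theta$. Hence $\mathbb ER_n\le cd\theta=\delta\epsilon$, and $P_n(\epsilon)\le\delta$.

A coordinate of $x_m$ equals $\pm1$ when the corresponding sum has magnitude at least $2cm=\theta\sqrt{mq}$. By lemma 1 this fails with probability at most $2\theta$. By Markov's inequality, with probability at least $1-4\theta$ at least half of the coordinates equal $\pm1$. In that event $R_m\ge cd/2=2\epsilon$. The last claim follows from (5). □

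This program has $|F(x,\omega)-F(y,\omega)|\le3\|x-y\|_\infty$, so theorem 4 applies with $k=(3m)^d$. The upper and lower bounds then differ by a factor $O(\log^2m)$. The same proof works on $K=\{-1,0,1\}^d$, where $k=3^d$ and the factor is $O(\log m)$.

The second example matches corollary 5 for each order of $N$ up to $\sqrt B$.

**Theorem 7.** *Let $0<2\epsilon\le c\le1$, $m\ge4n/\theta^3$, and $8c\epsilon\,nm\le\theta^3$. There is a program (11) with $d=2$ and $\omega\in[-1,1]^2$ such that*
$$\theta^3n/96<N(\epsilon,\delta)\le n\qquad\text{and}\qquad P_m(2\epsilon)\ge1-\delta.$$

*Proof.* Let $q:=\theta/n$. Let $\omega_1$ be uniform on $[-a,a]$ and let $\omega_2:=b\xi$, where $\xi$ is an independent $q$-sparse sign and
$$a^2:=c\epsilon\theta n\le1,\qquad b^2:=8c\epsilon\,nm/\theta^3\le1.$$
At any sample size $j$ we have $R_j\le\|\bar\omega\|^2/(4c)$. Also $R_j\ge2\epsilon$ whenever some coordinate has $|\bar\omega_i|\ge\sqrt{8c\epsilon}$.

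*Small samples fail.* The variable $\bar\omega_1$ is log-concave with variance $a^2/(3j)$. Its density is therefore at most $\sqrt{3j}/a$ (Lovász and Vempala, 2007, lemma 5.5). For $j\le\theta^3n/96$ this gives
$$\Pr\big[|\bar\omega_1|<\sqrt{8c\epsilon}\,\big]\le\sqrt{96j/(\theta n)}\le\theta,$$
so $j$ is not adequate.

*Size $n$ succeeds.* We have $\Pr[\bar\omega_2\ne0]\le\theta$. Chebyshev's inequality gives $\Pr[\bar\omega_1^2\ge4c\epsilon]\le\theta$. Hence $P_n(\epsilon)\le2\theta$.

*Size $m$ fails.* The event $|\bar\omega_2|\ge\sqrt{8c\epsilon}$ says that the sum of the $m$ signs has magnitude at least $\theta\sqrt{mq}$. By lemma 1 it has probability at least $1-2\theta$. □

In these programs $L$ and $D$ are at most $5$. For $\delta<1/3$, the choice $c=2\epsilon$ gives $\bar N(2\epsilon,2\delta)\gtrsim\epsilon^{-2}/N$, and the choice $c=1$ gives $\bar N(2\epsilon,2\delta)\gtrsim\epsilon^{-1}/N$. So both cases of (10) are attained up to the logarithm.

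## 5 Conclusion

A larger sample can make the sample optimizer worse. Once $m/n$ exceeds a constant, the largest possible relapse from $n$ to $m$ samples is of order $1/\sqrt{nm}$, up to logarithms. This identifies the range in which the first adequate sample size is a reliable measure of complexity. For Lipschitz programs the range is $N\gtrsim\epsilon^{-1}$, and under quadratic growth it is $N\gtrsim\epsilon^{-1/2}$, again up to logarithms and the slack in corollary 5. A better bound on $N$ than this needs a separate argument about larger samples.

We have not determined the logarithmic factors, nor whether the factor $M$ in corollary 5(b) is needed. The bound (7) weakens as $m/n\to1$, and we do not know the largest relapse caused by a single extra sample. The programs constructed for theorem 3 are not convex, and we have not characterized the error curves of convex programs.

## Appendix: Proofs of Theorems 3 and 4

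We need a Gaussian approximation for expected maxima whose error grows only logarithmically with $n$. The usual argument smooths the maximum and replaces one summand at a time (Chatterjee, 2005; Chernozhukov et al., 2014). In the normalization below its error is of order $n^{1/3}$, which is too large.

The proof below uses the pair of quadratic forms $\sum p_j\ell_j^2$ and $\sum p_j\kappa_j$, together with their stability under small translations. We take this device from section 4.1 of the preprint arXiv:2612.19649, which studies probabilities of rectangles. The proof adapts it to expected maxima and is self-contained.

**Lemma 8.** *Let $X,X^1,X^2,\ldots$ be i.i.d. centered random vectors in $[-1,1]^k$ with covariance $\Sigma$, where $k\ge2$. Let $S_n:=\sum_{i\le n}X^i$ and $G\sim\mathcal N(0,\Sigma)$. Write $\max$ for the largest coordinate. Then for all $a\in\mathbb R^k$ and $n\ge1$,*
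$$\big|\mathbb E\max(a+S_n)-\mathbb E\max(a+\sqrt n\,G)\big|\le C\log k\,\log(2n).$$

*Proof.* Let $\Psi_0(x):=\log\sum_je^{x_j}$, so that $0\le\Psi_0-\max\le\log k$. Let $\Psi_t(x):=\mathbb E\Psi_0(x+\sqrt t\,G)$, and define
$$\pi_j:=\partial_j\Psi_0=e^{x_j-\Psi_0},\qquad p_j(x):=\partial_j\Psi_t(x)=\mathbb E\pi_j(x+\sqrt t\,G).$$
The $p_j$ are positive and sum to $1$. Each $\pi_j$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so each $p_j$ is log-concave too.

*Step 1: third derivatives.* Fix $v\in[-1,1]^k$ and write $D_v$ for the derivative in direction $v$. Put
$$\ell_j:=D_v\log p_j,\qquad\kappa_j:=-D_v^2\log p_j\ge0,\qquad I_t(x,v):=\sum_jp_j\ell_j^2 .$$
Since $|D_v\pi_j|\le2\pi_j$, we have $|\ell_j|\le2$ and $I_t\le4$. The numbers $D_v^2p_j=p_j(\ell_j^2-\kappa_j)$ sum to zero, so $\sum_jp_j\kappa_j=I_t$. Therefore
$$|D_v^3\Psi_t|=\Big|\sum_jv_jD_v^2p_j\Big|\le2I_t,\qquad|D_vI_t|=\Big|\sum_jp_j(\ell_j^3-2\ell_j\kappa_j)\Big|\le6I_t .$$
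The second inequality gives $I_t(x+rv,v)\le e^6I_t(x,v)$ for $r\in[0,1]$. By Taylor's theorem,
$$\Big|\Psi_t(x+v)-\Psi_t(x)-D_v\Psi_t(x)-\tfrac12D_v^2\Psi_t(x)\Big|\le\frac{e^6}3I_t(x,v).\tag{12}$$

*Step 2: averaging over the direction.* Let $t>0$ and write $G=\Sigma^{1/2}Z$ with $Z$ standard normal. Let $\nu_j$ be the law with density $\pi_j(x+\sqrt t\,\Sigma^{1/2}z)/p_j(x)$ relative to the law of $Z$, and let $u_j$ be its mean. Gaussian integration by parts gives
$$\sqrt t\,\Sigma^{1/2}\nabla p_j=p_ju_j.$$
The density of $\nu_j$ is at most $1/p_j$. So by Jensen's inequality,
$$\|u_j\|^2\le\log\int e^{u_j\cdot z}\,d\nu_j\le\tfrac12\|u_j\|^2+\log(1/p_j).$$
Hence, for every $x$,
$$\mathbb EI_t(x,X)=\frac1t\sum_jp_j\|u_j\|^2\le\frac2t\sum_jp_j\log\frac1{p_j}\le\frac{2\log k}t.\tag{13}$$

*Step 3: interpolation.* Let $\Pi_s$ be an independent Poisson process of rate $1$. For $0\le s\le n$ put $Y_s:=a+S_{\Pi_s}$ and $g(s):=\mathbb E\Psi_{n-s}(Y_s)$. With $t=n-s$, the heat equation gives
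$$g'(s)=\mathbb E\Big[\Psi_t(Y_s+X)-\Psi_t(Y_s)-\tfrac12D_X^2\Psi_t(Y_s)\Big].$$
Since $X$ is centered and independent of $Y_s$, (12) and (13) give $|g'(s)|\le C\min\{1,(\log k)/t\}$. Integrating, and replacing $\Psi_0$ by the maximum,
$$\big|\mathbb E\max(a+S_{\Pi_n})-\mathbb E\max(a+\sqrt n\,G)\big|\le C\log k\,\log(2n).$$

*Step 4: a fixed number of samples.* Let $\psi_j:=\mathbb E\max(a+S_j)$. Jensen's inequality gives $\psi_j\le\psi_{j+1}$. Since $\mathbb E[S_j\mid S_{j+1}]=\frac j{j+1}S_{j+1}$, it also gives
$$\psi_j\ge\mathbb E\max\Big(a+\frac j{j+1}S_{j+1}\Big)\ge\psi_{j+1}-\frac{\mathbb E\max S_{j+1}}{j+1}\ge\psi_{j+1}-\sqrt{\frac{2\log k}{j+1}},$$
where the last step is the maximal inequality for sub-Gaussian variables. Thus $|\psi_j-\psi_n|\le2\sqrt{2\log k}\,|\sqrt j-\sqrt n|$. Finally,
$$\mathbb E|\sqrt{\Pi_n}-\sqrt n|\le\mathbb E|\Pi_n-n|/\sqrt n\le1 .$$
So replacing $\Pi_n$ by $n$ costs at most $2\sqrt{2\log k}$. □

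Lemma 8 concerns optimal values, while theorem 4 concerns optimizers. We pass from one to the other by perturbing the objective with a function of $f$.

*Proof of theorem 4.* Let
$$u(r):=\int_0^r\mathbf 1\{P_m(\epsilon)>P_n(\epsilon)\}\,d\epsilon,\qquad U(x):=u(f(x)-z^*).$$
The function $u$ is nondecreasing and $1$-Lipschitz, and
$$\Gamma(n,m)=\mathbb EU(x_m)-\mathbb EU(x_n).$$
Let $G$ be a centered Gaussian vector indexed by $K_0$ with the covariance of $(F(y,\omega))_{y\in K_0}$. Define
$$V_j(\lambda):=\mathbb E\min_{x\in K}\{jf_j(x)+\lambda U(x)\},\qquad W(s,\lambda):=\mathbb E\min_{y\in K_0}\{G(y)+sf(y)+\lambda U(y)\}.$$
For $j\le m$ and $|\lambda|\le m$, replacing $K$ by $K_0$ changes $V_j(\lambda)$ by at most $(j+|\lambda|)C_0/m\le2C_0$. Now apply lemma 8 to the vector $(f-F(\cdot,\omega))/(2C_0)$ on $K_0$. For $j\le m$ and $|\lambda|\le\sqrt m$ we obtain
$$\big|V_j(\sqrt j\,\lambda)-\sqrt j\,W(\sqrt j,\lambda)\big|\le\Delta:=C\,C_0\log k\,\log(2m).\tag{14}$$

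Put $s:=\sqrt n$, $t:=\sqrt m$ and $h:=(t-s)/3$. Over $K_0$, let $y_0$ minimize $G+sf+hU$ and let $y_1$ minimize $G+tf-hU$. The second function exceeds the first by $h(3f-2U)$, which is a strictly increasing function of $f$. By lemma 2, $f(y_1)\le f(y_0)$, and so
$$U(y_1)\le U(y_0).\tag{15}$$

Substitute $x_m$ into the minimum defining $V_m(-th)$, apply (14), and then substitute $y_1$ into the minimum defining $W(t,0)$. This gives
$$\mathbb EU(x_m)\le\frac{V_m(0)-V_m(-th)}{th}\le\frac{W(t,0)-W(t,-h)}h+\frac{2\Delta}{th}\le\mathbb EU(y_1)+\frac{2\Delta}{th}.$$
In the same way, using $x_n$ in $V_n(sh)$ and $y_0$ in $W(s,0)$,
$$\mathbb EU(x_n)\ge\frac{V_n(sh)-V_n(0)}{sh}\ge\frac{W(s,h)-W(s,0)}h-\frac{2\Delta}{sh}\ge\mathbb EU(y_0)-\frac{2\Delta}{sh}.$$
Subtracting and using (15), we get $\Gamma(n,m)\le4\Delta/(sh)$, which is (7). □

*Proof of theorem 3.* Clearly (ii) implies (i). Let $\Lambda\ge1$ be a Lipschitz constant of $\rho$.

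*(i) implies (iii).* Hoeffding's inequality on the net used for (8) gives $\mathbb ER_m=O(\sqrt{(\log m)/m})$. This yields the first inequality in (6).

For the second, fix $\eta\in(0,1/2)$. If $s\le\eta t$ or $s\ge(1-\eta)t$, it holds with error $\Lambda\eta t+o(t)$, by the first inequality or by the Lipschitz property, respectively. Otherwise let $n:=\lceil e^s\rceil$ and $m:=\lceil e^t\rceil$. Uniformly in such $s$, as $t\to\infty$,
$$P_n\big(e^{-\rho(s)+\eta t}\big)\to0,\qquad P_m\big(e^{-\rho(t)-\eta t}\big)\to1,\qquad\Gamma(n,m)\le e^{-(s+t)/2+o(t)},$$
the last by (8). By (5),
$$P_m\big(e^{-\rho(s)+\eta t}+e^{-(s+t)/2+\eta t}\big)\to0 .$$
Comparing the two limits for $P_m$ gives $\rho(t)\ge\min\{\rho(s),(s+t)/2\}-2\eta t-\log2$ for large $t$. Since $\eta$ is arbitrary, (6) follows.

*(iii) implies (ii).* We combine independent sparse shocks. The $l$th shock will add about $e^{-\rho(t_l)}$ to the error while $\log n$ lies in a window $[s_l,t_l]$.

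*Parameters.* For $l\ge1$ let $t_l:=l^2$. Choose $w_l\ge l^{3/2}$ with $w_l=o(t_l)$ such that both inequalities in (6) hold at $t=t_l$ with error $w_l$. Let $s_l$ be the least $s\in[0,t_l]$ such that $\rho\le\rho(t_l)+2w_l$ on $[s,t_l]$. Then
$$\rho(t_l)\ge\frac{s_l+t_l}2-w_l,\qquad s_l\le\max\{0,\,t_l-2w_l/\Lambda\}.\tag{16}$$
Indeed, if $s_l=0$, use the first inequality in (6). If $s_l>0$, then $\rho(s_l)=\rho(t_l)+2w_l$, and we use the second inequality in (6) and the Lipschitz property. Define
$$\mu_l:=e^{-\rho(t_l)-2w_l},\qquad q_l:=e^{-s_l},\qquad b_l:=\mu_le^{(s_l+t_l)/2}.$$
By (16), $\mu_l\le e^{-l^2/2}$ and $b_l\le e^{-l^{3/2}}$.

*The program.* We encode infinitely many binary decisions in one variable, as in the space-filling curve of Schoenberg (1938). Let $\phi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, vanish exactly on $[0,1/6]+\mathbb Z$, and equal $1$ on $[1/2,2/3]$. Let $\omega=(\xi_l)_{l\ge1}$, where the $\xi_l$ are independent $q_l$-sparse signs. On $K:=[-1/2,3/4]$ define
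$$F(x,\omega):=\sum_{l\ge1}(\mu_l+b_l\xi_l)\,\phi(4^{l-1}x).$$
The decay of $\mu_l$ and $b_l$ makes each derivative of $F$ uniformly bounded.

We have $f\ge0=f(0)$. If $f(x)=0$, then $x\in[0,1/6]$. If also $x>0$, then $4^{l-1}x\in(1/6,2/3]$ for some $l$, and so $f(x)>0$. Hence $x^*=0$ is the unique minimizer.

For any $z\in\{0,1\}^{\mathbb N}$, the point $x=\sum_l2z_l4^{-l}$ lies in $K$. The fractional part of $4^{l-1}x$ lies in $z_l/2+[0,1/6]$, so $\phi(4^{l-1}x)=z_l$ for all $l$. Every sample minimizer therefore minimizes each term of $f_n$ separately. Writing $\gamma_l:=\mu_l+b_l\bar\xi_l$, with $\bar\xi_l$ the sample mean of $\xi_l$, we obtain
$$\sum_{l:\,\gamma_l<0}\mu_l\le R_n\le\sum_{l:\,\gamma_l\le0}\mu_l.\tag{17}$$

*Upper bound on $R_n$.* Let $\tau:=\log n$. The event $\gamma_l\le0$ requires a nonzero sample of $\xi_l$, and it requires $|\bar\xi_l|\ge\mu_l/b_l$. A union bound and Chebyshev's inequality give
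$$\Pr[\gamma_l\le0]\le\min\{e^{\tau-s_l},\,e^{t_l-\tau}\}.$$
For large $\tau$, the indices with $t_l>4\Lambda\tau$ contribute at most $Ce^{-2\Lambda\tau}\le e^{-\rho(\tau)}$ to (17). There are $O(\sqrt\tau)$ other indices. With probability tending to $1$, each of them with $\gamma_l\le0$ has $\tau$ within $\sqrt\tau$ of some $\tau'\in[s_l,t_l]$. For such an index, the definition of $s_l$ gives
$$\mu_l\le e^{-\rho(\tau')}\le e^{-\rho(\tau)+\Lambda\sqrt\tau}.$$
Hence $R_n\le e^{-\rho(\tau)+o(\tau)}$ with probability tending to $1$.

*Lower bound on $R_n$.* Consider the indices with $\tau\le t_l\le\tau+\tau^{2/3}$. Their number tends to infinity, and each has $\mu_l=e^{-\rho(\tau)+o(\tau)}$. Since $w_l\ge\tau^{3/4}$, (16) gives $s_l\le\tau-\sqrt\tau$ for large $\tau$, and so $nq_l\ge e^{\sqrt\tau}$.

The event $\gamma_l<0$ says that $n\bar\xi_l/\sqrt{nq_l}<-e^{(\tau-t_l)/2}$, and this threshold is at least $-1$. By lemma 1 the event has probability at least $1/10$ for large $n$. These events are independent, so with probability tending to $1$ at least one occurs. By (17), $R_n\ge e^{-\rho(\tau)+o(\tau)}$. □
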